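# Projected Stochastic Gradient Descent with Warm-Up Efficiently Solves the Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze projected stochastic gradient descent on the trust region subproblem when the gradient noise is unbiased, bounded and Lipschitz. From a small random start, and with geometrically *increasing* step sizes, the method reaches global $\varepsilon$-optimality with high probability at the usual rates for convex problems, up to logarithmic factors. This holds for every instance, including the hard case, with polylogarithmic dependence on the dimension. The guarantee covers a $1/O(\log N)$ fraction of the $N$ iterates, and a short validation step returns a $5\varepsilon$-optimal one. We then show that this warm-up is necessary. On a two-dimensional instance, a single run from near the origin that succeeds with probability above $29/32$ needs $\Omega(\varepsilon^{-3})$ steps under any nonincreasing schedule, and $\Omega(\varepsilon^{-5/2})$ steps under linear warm-up. Geometric warm-up needs $\tilde O(\varepsilon^{-2})$. All three exponents are tight.

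## 1 Introduction

At each iteration, a trust region method minimizes a quadratic model over a ball. This *trust region subproblem* is

$$\begin{array}{ll}\text{minimize} & f(x)=(1/2)x^TAx+b^Tx\\ \text{subject to} & \|x\|\le R,\end{array}\tag{1}$$

where $x\in\mathbf R^n$ and the symmetric matrix $A$ may be indefinite. In large statistical problems $A$ and $b$ are expectations, and only samples of them are available. The simplest algorithm is then projected stochastic gradient descent (SGD), with one sample per step. Problem (1) can have a local minimizer that is not global [Mar94], so escaping saddle points is not enough for this algorithm to succeed.

### 1.1 Previous works

With exact gradients, Nishimura and Pathak [NP18] show that projected gradient descent from the origin converges to the global minimizer, provided $b$ is not orthogonal to a bottom eigenvector of $A$. They obtain a linear rate conditionally on a conjectured inequality. Global convergence is also proved in [BV18, CD20], and Carmon and Duchi [CD20] give rates for the cubic-regularized problem and for Krylov methods. The gradient descent analyses in [NP18, CD20] use the fact that the iterates never change sign in the eigenbasis of $A$. Noise destroys this property.

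With sampled data, one can freeze a minibatch and pass over it repeatedly, as [TSJRJ18] do for the cubic model. General results on perturbed SGD [JNGKJ21] give only approximate second-order stationarity. Global guarantees for SGD itself are known in two special cases. One is $A\succeq0$, which is convex optimization. The other is Oja's method for eigenvectors, which has no linear term [AL17]. One could also estimate the bottom eigenpair by Oja's method and apply SGD to the convex reformulation in [HK17]. Our question, like that of [NP18], is what the unmodified iteration does.

Increasing the step size early in a run, known as *warm-up*, is common in practice [G+17]. Theoretical accounts such as [AIL25] attribute its benefit to curvature that varies along the trajectory. In (1) the Hessian is constant.

Our results are as follows. Let $L$ bound $\|A\|_{\rm op}$ and $\|b\|/R$. Suppose the noise is unbiased, bounded by $\sigma$, and $(\sigma/R)$-Lipschitz in $x$. Let $\delta\ge0$ be the optimal multiplier plus $\min\{\lambda_{\min}(A),0\}$. With geometric warm-up and a small random start, projected SGD visits $\varepsilon$-optimal points with high probability within

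$$\tilde O\left(\min\left\{\frac{LR^2}{\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2},\ \ \frac L\delta+\frac{\sigma^2}{\delta\varepsilon}\right\}\right)$$

steps (Theorem 2.10 and Corollary 2.11). These are the rates of SGD on convex and on $\delta$-strongly convex functions. No algorithm improves the term $\sigma^2R^2/\varepsilon^2$ in the worst case, even for $A=0$ [NY83]. The schedule depends only on $L$ and the number of steps.

In contrast, a single run with any nonincreasing schedule needs $\Omega(L\sigma^2R^4/\varepsilon^3)$ steps to succeed with probability above $29/32$ on a certain instance, for $48\varepsilon/R\le\sigma\le LR/10$. This holds even if the schedule is tuned to the instance (Corollary 3.2). The reason is that the basin is chosen early, while the iterates move fast and the noise must be averaged over many small steps. Convergence within the basin comes later and requires large steps.

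### 1.2 Notation and classical results

Write $\mathcal B(R)$ for the feasible ball, $\Pi$ for the projection onto it, and $f^\star$ for the optimal value. A feasible $x$ is *$\varepsilon$-optimal* if $f(x)-f^\star\le\varepsilon$. The matrix $A$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_i$. Matrix norms are operator norms. We fix $L\ge\max\{\|A\|,\|b\|/R\}$ and $0<\varepsilon\le LR^2$. The notation $\tilde O$ hides logarithmic factors.

**Theorem 1.1** ([CGT00], Corollary 7.2.2). *If $x^\star$ solves (1), then some $z^\star\ge0$ satisfies $(A+z^\star I)x^\star=-b$, $A+z^\star I\succeq0$ and $z^\star(R-\|x^\star\|)=0$.*

Put

$$\lambda=\min\{\lambda_1,0\},\qquad B=A-\lambda I,\qquad \delta=z^\star+\lambda,\qquad \kappa=\min\{R^2/\varepsilon,\ 1/\delta\}.$$

Then $0\preceq B\preceq2LI$ and $(B+\delta I)x^\star=-b$. If $\delta>0$, then $\|x^\star\|=R$. Hence $0\le\delta\le L$ and $L\kappa\ge1$.

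Suppose $z\ge0$, $A+zI\succeq0$ and $(A+zI)y=-b$. Then

$$2(f(x)-f^\star)\le(x-y)^T(A+zI)(x-y)+z(R^2-\|x\|^2).\tag{2}$$

Indeed, the two sides differ by a constant, and the inequality holds at $x^\star$. For $(z,y)=(z^\star,x^\star)$ it is an equality, so

$$f(x)-f^\star\ge(\delta/2)\|x-x^\star\|^2\qquad\text{on }\mathcal B(R).\tag{3}$$

**Theorem 1.2** ([Pin94], Theorem 3.5). *If $d_j$ are martingale differences in a Euclidean space and $\|d_j\|\le c_j$ for constants $c_j$, then $\mathbf P(\|\sum d_j\|> u)\le2\exp(-u^2/(2\sum c_j^2))$.*

## 2 Convergence to the global minimum

### 2.1 Projected stochastic gradient descent

The method generates

$$y_{k+1}=x_k-\eta_k\big(Ax_k+b+\xi_k(x_k)\big),\qquad x_{k+1}=\Pi(y_{k+1}),\qquad 0\le k<N.\tag{4}$$

Fix a failure probability $\alpha\in(0,1)$, and define

$$\Lambda=\log\frac{8nNLR^2}{\alpha\varepsilon},\qquad t_k=\frac1L+\sum_{j<k}\eta_j.$$

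**Assumption 2.1.** The $\xi_k$ are independent random maps from $\mathcal B(R)$ to $\mathbf R^n$. They satisfy $\mathbf E\xi_k(x)=0$, $\|\xi_k(x)\|\le\sigma$, and $\|\xi_k(x)-\xi_k(x')\|\le(\sigma/R)\|x-x'\|$.

This covers the streaming gradient $A_kx+b_k$, for independent unbiased samples with $R\|A_k-A\|+\|b_k-b\|\le\sigma$.

**Assumption 2.2.** The point $x_0$ is independent of the noise and uniform on $\mathcal B(r)$, where $r=\varepsilon/(LRN)$.

**Assumption 2.3.** The step sizes are deterministic and nondecreasing, and $0<\eta_k\le\min\{\theta t_k,1/(4L)\}$. For a sufficiently large absolute constant $C_0$,

$$1/\theta\ge C_0\Lambda^7(1+\sigma^2\kappa/\varepsilon),\qquad t_N\ge C_0\Lambda\kappa.$$

These assumptions are in force through Theorem 2.10. In the proofs we rescale so that $R=1$, and abbreviate $\xi_k=\xi_k(x_k)$. We write $c=1/C_0$. The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$.

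**Removing the projection.** As in analyses of Oja's method, we work with unnormalized iterates. Write $x_{k+1}=\pi_ky_{k+1}$ with $\pi_k=1/\max\{1,\|y_{k+1}\|\}$, and set

$$a_k=1-\eta_k\lambda,\qquad h_k=\eta_k/a_k,\qquad S_0=1,\qquad S_{k+1}=\frac{S_k}{a_k\pi_k},\qquad X_k=S_kx_k.$$

Then (4) becomes

$$X_{k+1}=(I-h_kB)X_k-h_kS_k(b+\xi_k),\qquad S_{k+1}=\max\{S_k/a_k,\ \|X_{k+1}\|\}.\tag{5}$$

Here $1\le a_k\le5/4$, the $h_k$ are nondecreasing, and $0\preceq h_kB\preceq I/2$. We will show that the scale factor $S_k$ is unlikely to become very small, and that it would become very small if too few iterates were $\varepsilon$-optimal.

**The time horizon.** For $g>0$ let

$$y(g)=-(B+gI)^{-1}b,\qquad p(g)=1-\|y(g)\|^2.$$

The function $p$ is concave and nondecreasing, with $p'(g)=2y(g)^T(B+gI)^{-1}y(g)$. It is positive for $g>\delta$, and $p(\delta)=0$ if $\delta>0$. Thus $gp(g)\to0$ as $g\downarrow\delta$, while $2Lp(2L)\ge3L/2$. We can therefore choose $\gamma\in(\delta,2L)$ with

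$$\gamma p(\gamma)=\mu:=\varepsilon/25.$$

Since $\gamma\ge\max\{\delta,\mu\}$, we have $1/\gamma\le25\kappa$. Define

$$K=100\Lambda,\qquad\tau=\frac K{2\gamma},\qquad m=\max\{k\le N:t_k\le\tau\}.$$

Then $50t_0\le\tau\le t_N$ and $t_m\ge\tau/(1+\theta)$, so $\sum_{k<m}h_k\ge\tau/2$. Assumption 2.3 gives

$$\theta\Lambda^7\le c,\qquad\theta\sigma^2\Lambda^7\lesssim c\gamma\mu,\qquad1/N\le\theta.\tag{6}$$

The last inequality follows from $e^{\theta N}\ge Lt_N\ge e$.

### 2.2 Bounds on the scale factor

We begin with two deterministic estimates. Let $\Phi_{k,j}=\prod_{j<i<k}(I-h_iB)$ for $-1\le j<k$.

**Lemma 2.4.** *The following statements hold.*

1. *$\|B\Phi_{k,j}^2\|\le3/(t_k-t_{j+1}+t_0)$, and $\sum_{0\le j<k}\eta_j\|B\Phi_{k,j}^2\|\le4\Lambda$.*
2. *Let $g>0$ and $g\ge2\delta$. If $|u_i^Tv|\le|u_i^Ty(g)|$ for all $i$, and $w^T(B+gI)w\le gp(g)/16$, then $\|v+w\|\le1$.*

*Proof.* For (1.), put $u=t_k-t_{j+1}$. Each eigenvalue $d\in[0,2L]$ of $B$ contributes at most $de^{-du}\le\min\{2L,1/u\}\le3/(u+t_0)$. Since $\eta_j\le t_0/4$, comparison with an integral bounds the sum by $(15/4)\log(Lt_k)\le4\Lambda$.

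For (2.), concavity gives $p'(g)\le p(g)/(g-\delta)\le2p(g)/g$. Hence $v^T(B+gI)^{-1}v\le p(g)/g$. By Cauchy–Schwarz, $|v^Tw|\le p(g)/4$. Also $\|w\|^2\le p(g)/16$, so

$$\|v+w\|^2\le1-p(g)+p(g)/2+p(g)/16\le1.\qquad\square$$

In (5), sample $j$ enters with weight $h_jS_j$. These weights depend on the earlier noise, and we must show that none is a large fraction of the total. Let

$$J_k=t_0+\sum_{j<k}h_jS_j,\qquad g_k=K/t_k,$$

and call an index $k$ *regular* if $S_k\le2g_kJ_k$. For $k\le m$ we have $g_k\ge2\gamma$. Also $h_kg_k\le K\theta\le1$.

**Lemma 2.5.** *Fix $k\le m$ and deterministic matrices $Q_0,\dots,Q_{k-1}$. Outside an event of probability $6Ne^{-4\Lambda}$, if all $j<k$ are regular, then*

$$\Big\|\sum_{j<k}h_jS_jQ_j\xi_j\Big\|^2\lesssim\Lambda\sigma^2J_k^2\sum_{j<k}(\eta_jg_j)^2\|Q_j\|^2.$$

*Proof.* For each $i\in\{0,\dots,2N\}$, delete the terms with $h_jS_j>2\eta_jg_j2^iJ_0$. Since $S_j$ is determined before step $j$, the remaining terms are bounded martingale differences. Apply Theorem 1.2 with $u^2=8\Lambda\sum c_j^2$, and take a union bound over $i$.

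If all $j<k$ are regular, then $J_{j+1}\le3J_j$. So one of these $i$ satisfies $J_k\le2^iJ_0\le2J_k$, and for this $i$ no term is deleted. $\square$

We will use this lemma together with

$$\sum_{j<k}(\eta_jg_j)^2\le K^2\theta\sum_{j<k}\frac{\eta_j}{t_j}\le2K^2\theta\log(Lt_k)\le2K^2\theta\Lambda.\tag{7}$$

The next result plays the role of the exact coordinate comparisons in [NP18, Section 3].

**Lemma 2.6.** *With probability at least $1-6N^2e^{-4\Lambda}$, every $k\le m$ is regular.*

*Proof.* Write $X_k=V_k+W_k$, where

$$V_k=-\sum_{j<k}h_jS_j\Phi_{k,j}b,\qquad W_k=\Phi_{k,-1}x_0-\sum_{j<k}h_jS_j\Phi_{k,j}\xi_j.$$

For each $1\le k\le m$, apply Lemma 2.5 with $Q_j=(B+g_kI)^{1/2}\Phi_{k,j}$, and discard the exceptional events. The index $0$ is regular. Suppose that all $j<k$ are regular.

*The signal.* Fix $i$ and let $d=\lambda_i-\lambda$. Then $u_i^TV_j=-(u_i^Tb)\rho_jJ_j$, where $\rho_0=0$ and

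$$\rho_{j+1}=\frac{(1-h_jd)\rho_j+h_jS_j/J_j}{1+h_jS_j/J_j}\in[0,1].$$

We claim that $\rho_j\le\bar\rho_j:=2g_j/(d+g_j)$ for $j\le k$. The fraction above is nondecreasing in $S_j/J_j$, which is at most $2g_j$. So, inductively,

$$\rho_{j+1}\le\frac{(1-h_jd)\bar\rho_j+2h_jg_j}{1+2h_jg_j}=\bar\rho_j\frac{1+h_jg_j}{1+2h_jg_j}\le\bar\rho_j\frac{t_j}{t_{j+1}}\le\bar\rho_{j+1}.$$

The second inequality uses $h_jg_j/(1+h_jg_j)\ge h_jg_j/2\ge\eta_j/t_j$. Therefore

$$|u_i^TV_k|\le2g_kJ_k|u_i^Ty(g_k)|\qquad\text{for all }i.\tag{8}$$

*The noise.* If $t_{j+1}\le t_k/2$, then Lemma 2.4 gives $\|B\Phi_{k,j}^2\|\le g_k$. For the other $j$ we have $g_j\le4g_k$. By (7) and Lemma 2.4,

$$\sum_{j<k}(\eta_jg_j)^2\|Q_j\|^2\le4g_kK^2\theta\Lambda+64g_k^2\theta t_k\Lambda\lesssim\Lambda^2\theta t_kg_k^2.$$

The initial point has squared $(B+g_kI)$-norm at most $2r^2g_k$ after multiplication by $\Phi_{k,-1}$. This is $\lesssim(\mu/N^2)(g_kJ_k)^2$, because $g_k\ge2\mu$ and $J_k\ge1/L$. Using $t_k\le\tau$ and (6),

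$$W_k^T(B+g_kI)W_k\lesssim\big(\Lambda^3\theta\sigma^2\tau+\mu/N^2\big)(g_kJ_k)^2\lesssim c\mu(g_kJ_k)^2.\tag{9}$$

Since $\mu\le g_kp(g_k)$, the bounds (8) and (9) let us apply Lemma 2.4(2.) to $V_k/(2g_kJ_k)$ and $W_k/(2g_kJ_k)$. This gives $\|X_k\|\le2g_kJ_k$. Finally,

$$\frac{S_{k-1}}{J_k}\le\frac{2g_{k-1}}{1+2h_{k-1}g_{k-1}}\le2g_k.$$

By (5), the index $k$ is regular. $\square$

We now bound $S_m$ from below. Away from the hard case, we find one linear functional whose sign survives the noise.

**Lemma 2.7.** *If $\delta\tau\ge1/80$, then $S_m\ge e^{-2\Lambda}$ with probability at least $1-\alpha/2$.*

*Proof.* Put $g=1/(160\tau)=\gamma/(80K)$, so that $2g\le\delta$. Let

$$y=y(g),\qquad\varphi=(B+gI)^{-1}y,\qquad\chi=-p(g)=\|y\|^2-1.$$

Concavity and $p(\delta)=0$ give $\chi\ge gp(\gamma)/\gamma$. They also give $p'(2g)\le\chi/g$. Since $p'(g)\le8p'(2g)$, we get $\|\varphi\|^2\le p'(g)/(2g)\le4\chi/g^2$. Hence

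$$\beta:=\frac{\chi}{\|\varphi\|}\ge\frac{g\sqrt\chi}2\gtrsim\frac{\sqrt{\gamma\mu}}{\Lambda^{3/2}}.\tag{10}$$

We have $B\varphi=y-g\varphi$ and $\varphi^Tb=-\|y\|^2$. So (5) yields

$$\varphi^TX_{k+1}=(1+h_kg)\varphi^TX_k+h_kS_k\big(\|y\|^2-y^Tx_k-\varphi^T\xi_k\big).$$

Here $\|y\|^2-y^Tx_k\ge\|y\|^2-\|y\|\ge\chi/2$. Let $\rho_k=\prod_{j<k}(1+h_jg)^{-1}$, which lies in $[1/2,1]$ for $k\le m$. Multiplying by $\rho_{k+1}/\|\varphi\|$ and summing,

$$S_m\ge\|X_m\|\ge\frac\beta4(J_m-J_0)-r-\Big|\sum_{k<m}h_kS_k\rho_{k+1}\frac{\varphi^T\xi_k}{\|\varphi\|}\Big|.$$

By (5), $S_k\ge e^{-L(t_k-t_0)}$. As $t_m\ge2t_0$, this gives $J_m-J_0\ge\frac45\int_0^{t_0}e^{-Lu}du\ge J_0/2$. So the first term is at least $\beta J_m/12$.

By (6) and (10), $r=25\mu J_0/N\lesssim c\beta J_0$. By Lemmas 2.5 and 2.6 and (7), the last term is $\lesssim\Lambda^2\sigma\sqrt\theta J_m\lesssim\sqrt c\,\beta J_m$, except with probability $12N^2e^{-4\Lambda}\le\alpha/2$. For small $c$ we conclude that $S_m\ge\beta J_m/24\ge r\ge e^{-2\Lambda}$. $\square$

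Near the hard case we instead compare two runs that share their noise. This device comes from the analysis of saddle points in [JNGKJ21]. Here it is applied to the rescaled iterates over the whole run.

**Lemma 2.8.** *If $\delta\tau<1/80$, then $S_m\ge e^{-2\Lambda}$ with probability at least $1-\alpha/2$.*

*Proof.* If $\lambda_1\ge0$, then $a_k=1$ and $S_m\ge1$. So assume $\lambda_1<0$, which gives $Bu_1=0$.

Put $g=1/\tau=2\gamma/K$, so that $2\delta\le g\le\gamma$. Concavity gives $p(g)\ge p(\gamma)(g-\delta)/(\gamma-\delta)\ge p(\gamma)/K$. By (6),

$$\Lambda^2\theta\sigma^2\tau^2\lesssim c\,p(g).\tag{11}$$

Fix two starting points in $\mathcal B(r)$ with $x_0-x_0'=du_1$ and $d>0$. Run both with the same maps $\xi_k(\cdot)$, and write $\Delta X_k=X_k-X_k'$ and $\Delta S_k=S_k-S_k'$. We claim that, with probability at least $1-2Ne^{-4\Lambda}$,

$$\max\{|\Delta S_k|,\|\Delta X_k\|\}\le D_k:=\frac{8d}{\sqrt{p(g)}}\prod_{j<k}(1+h_jg)\qquad\text{for all }k\le m.\tag{12}$$

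Note that $D_k\le eD_0$. Define $\zeta_j=S_j\xi_j(x_j)-S_j'\xi_j(x_j')$ if the inequality in (12) holds at $j$, and $\zeta_j=0$ otherwise. These are martingale differences. Since $S_j'\|x_j-x_j'\|\le|\Delta S_j|+\|\Delta X_j\|$, Assumption 2.1 gives $\|\zeta_j\|\le3\sigma D_j$.

Let $Z_k=\sum_{j<k}h_j\Phi_{k,j}\zeta_j$. By Theorem 1.2, Lemma 2.4(1.) and (11), with the stated probability,

$$Z_k^T(B+gI)Z_k\lesssim\Lambda^2\theta\sigma^2\tau D_0^2\lesssim c\,gd^2\qquad\text{for all }k\le m.$$

We may therefore assume that the left side is at most $gd^2/36$.

The inequality in (12) holds at $0$. If it holds for all $j<k$, then

$$\Delta X_k=-\sum_{j<k}h_j\Delta S_j\Phi_{k,j}b+(du_1-Z_k).$$

The first term has $i$-th eigencoordinate at most $D_k|u_i^Ty(g)|$ in absolute value. This follows by induction from the identity

$$(1-h_jd_i)\frac{D_j}{d_i+g}+h_jD_j=\frac{D_{j+1}}{d_i+g},\qquad d_i=\lambda_i-\lambda.$$

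The second term has squared $(B+gI)$-norm at most $4gd^2=gp(g)D_0^2/16$. So Lemma 2.4(2.) gives $\|\Delta X_k\|\le D_k$. By (5), $|\Delta S_k|\le\max\{|\Delta S_{k-1}|,\|\Delta X_k\|\}\le D_k$. This proves (12).

Next, $|u_1^Tb|\le2\delta\sqrt{p(g)/3}$. Indeed, if $\delta=0$ then $u_1^Tb=0$, and otherwise $p(g)\ge(u_1^Tb)^2(\delta^{-2}-g^{-2})$. Consequently

$$u_1^T\Delta X_m\ge d-|u_1^Tb|\,\tau eD_0-\frac d6\ge d\Big(\frac56-26\delta\tau\Big)\ge\frac d2.$$

Thus $S_m+S_m'\ge d/2$.

Now draw $x_0$ as in Assumption 2.2, and obtain $x_0'$ by resampling its $u_1$-coordinate conditionally on the others. Put $d_0=\alpha^2r/(16\sqrt n)$. The volumes of the unit balls in dimensions $n-1$ and $n$ have ratio at most $\sqrt n$. Hence

$$\mathbf P(\|x_0-x_0'\|<d_0)\le2\sqrt n\,d_0/r=\alpha^2/8.$$

Given the noise and the other coordinates, $S_m$ and $S_m'$ are independent and identically distributed. By Jensen's inequality,

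$$\mathbf P(S_m<d_0/4)^2\le\mathbf P(S_m<d_0/4,\ S_m'<d_0/4)\le\alpha^2/8+2Ne^{-4\Lambda}\le\alpha^2/4.$$

Since $d_0/4\ge e^{-2\Lambda}$, the result follows. $\square$

### 2.3 Non-asymptotic convergence guarantees

From now on let $y=y(\gamma)$, $p=p(\gamma)=\mu/\gamma$ and $z=\gamma-\lambda>0$. Define

$$e_k=x_k-y,\qquad\ell_k=\|e_k\|^2+p,\qquad\Gamma_k=e_k^T(B+\gamma I)e_k+z(1-\|x_{k+1}\|^2).$$

Since $\ell_k=1+\|x_k\|^2-2y^Tx_k$, we have $p\le\ell_k\le4$. By the definitions and (2),

$$\gamma\ell_k\le\Gamma_k+\mu,\qquad2(f(x_{k+1})-f^\star)\le\Gamma_k+\Gamma_{k+1}.\tag{13}$$

The next lemma shows that a large $\Gamma_k$ forces $S_k\ell_k$ to decrease, up to a martingale term.

**Lemma 2.9.** *For $k<m$ we have $\ell_{k+1}\le4\ell_k$ and*

$$\log\frac{S_{k+1}\ell_{k+1}}{S_k\ell_k}\le-\frac{h_k}{\ell_k}\Big(\frac23\Gamma_k-2\mu\Big)+\nu_k,$$

*where the $\nu_k$ are martingale differences with $|\nu_k|\le\eta_k\sigma/\sqrt p$.*

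*Proof.* Drop the index $k$ from $\eta,h,a,\pi,e,\xi$, and put $\rho=1+\eta z=a(1+h\gamma)$. We first show that

$$\ell_{k+1}+\eta z(1-\|x_{k+1}\|^2)\le\frac\pi\rho\big(\|y_{k+1}-\rho y\|^2+\rho^2p\big).\tag{14}$$

The terms involving $y^Ty_{k+1}$ agree on the two sides. Let $v=\|y_{k+1}\|$. If $v\ge1$, what remains is $2\le v/\rho+\rho/v$. If $v<1$, it is $\rho+(2-\rho)v^2\le\rho+v^2/\rho$. Both hold.

Now $y_{k+1}-\rho y=a\big((I-hB)e-h\xi\big)$. Dividing (14) by $a\pi=S_k/S_{k+1}$ gives

$$\frac{S_{k+1}}{S_k}\ell_{k+1}+hz(1-\|x_{k+1}\|^2)\le\frac{\|(I-hB)e-h\xi\|^2}{1+h\gamma}+(1+h\gamma)p.\tag{15}$$

We have $h\gamma\le1/2$. By (6), $h\sigma^2\le\theta\tau\sigma^2\le\mu$, so $h^2\sigma^2\le p/2$. The right side of (15) is therefore at most $(5/2)\ell_k$. As $S_k/S_{k+1}\le5/4$, the first claim follows.

For the second claim, note that

$$\frac{\|(I-hB)e\|^2}{1+h\gamma}\le\frac{\|e\|^2-he^TBe}{1+h\gamma}\le\|e\|^2-\frac23he^T(B+\gamma I)e.$$

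Substitute this in (15), divide by $\ell_k$, and use $\log u\le u-1$. The claim follows with

$$\nu_k=-\frac{2h\,\xi^T(I-hB)e}{(1+h\gamma)\ell_k}.$$

The bound on $\nu_k$ holds because $2\|e\|\sqrt p\le\ell_k$. $\square$

Combining this inequality with the lower bound on $S_m$ gives our main result.

**Theorem 2.10** (Global convergence). *Let $A$ be any symmetric matrix and $b$ any vector, and let Assumptions 2.1–2.3 hold. With probability at least $1-\alpha$, at least $1/(25\theta)$ of the iterates $x_1,\dots,x_N$ are $\varepsilon$-optimal.*

*Proof.* By Lemmas 2.7 and 2.8, $S_m\ge e^{-2\Lambda}$ with probability at least $1-\alpha/2$. By (6),

$$\sum_{k<m}\eta_k^2\sigma^2/p\le\theta\tau^2\sigma^2/p\lesssim c.$$

So Theorem 1.2 gives $\sum_{k<m}\nu_k\le\Lambda$ with probability at least $1-\alpha/2$. Assume both events.

Put $\omega_k=h_k/\ell_k$ and $\Omega=\sum_{k<m}\omega_k$. Since $p\ge\varepsilon/(50L)$, summing Lemma 2.9 gives

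$$\sum_{k<m}\omega_k\Big(\frac23\Gamma_k-2\mu\Big)\le\log\frac{4e^{2\Lambda}}p+\Lambda\le4\Lambda\le\frac{\gamma\tau}{12}\le\frac\gamma6\sum_{k<m}h_k\le\frac16\sum_{k<m}\omega_k(\Gamma_k+\mu).$$

The last step uses (13). Rearranging, $\sum_{k<m}\omega_k\Gamma_k\le5\mu\Omega$. The same chain then shows that $\gamma\tau/12\le\mu\Omega$. Hence every weight satisfies

$$\omega_k\le\theta\tau\gamma/\mu\le12\theta\Omega.$$

The $h_k$ are nondecreasing and $\ell_{k+1}\le4\ell_k$, so $\omega_k\le4\omega_{k+1}$. By (13),

$$\sum_{k<m-1}\omega_k\big(f(x_{k+1})-f^\star\big)\le\frac52\sum_{k<m}\omega_k\Gamma_k\le\frac{\varepsilon\Omega}2.$$

Thus the indices $k<m-1$ for which $x_{k+1}$ is not $\varepsilon$-optimal have total weight at most $\Omega/2$. At least $1/(24\theta)$ indices are needed to carry the remaining weight. All of them, except possibly $k=m-1$, give $\varepsilon$-optimal points $x_{k+1}$. Finally, $1/(24\theta)-1\ge1/(25\theta)$. $\square$

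**Corollary 2.11** (Geometric warm-up). *Let Assumptions 2.1 and 2.2 hold, and take*

$$\eta_k=\frac1L\min\Big\{\theta(1+\theta)^k,\ \frac14\Big\},\qquad\theta=\frac{4\log N}N.$$

*There is an absolute constant $C$ such that, if*

$$N\ge C\big(\Lambda L\kappa+\Lambda^8(1+\sigma^2\kappa/\varepsilon)\big),$$

*then with probability at least $1-\alpha$, at least $N/(100\log N)$ iterates are $\varepsilon$-optimal. With at most $N$ further stochastic gradients, and $O(\Lambda^2)$ stored vectors, one can select an iterate that is $5\varepsilon$-optimal with probability at least $1-3\alpha$.*

*Proof.* Any schedule with $\eta_0\le\theta/L$ and $\eta_{k+1}\le(1+\theta)\eta_k$ satisfies $\eta_k\le\theta t_k$, by induction. Here $\eta_k=1/(4L)$ for $k\ge N/2$, so $t_N\ge N/(8L)$. Thus Assumption 2.3 holds, and Theorem 2.10 gives the first claim.

For the selection we validate random checkpoints, as in [GL13]. Store the iterates at $\lceil100\log N\log(1/\alpha)\rceil$ independent uniform indices. Except with probability $2\alpha$, one of them is $\varepsilon$-optimal.

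At each stored $x_i$, average $\lfloor N/(100\Lambda^2)\rfloor$ fresh stochastic gradients to get $G_i$. There are at most $100\Lambda^2$ stored points. By Theorem 1.2, except with probability $\alpha$, we have $\|G_i-\nabla f(x_i)\|\le\frac14\sqrt{\varepsilon/\kappa}$ for all of them.

Put $\Delta_i=f(x_i)-f^\star$ and $E_{ij}=(x_i-x_j)^T(G_i+G_j)/2$. With exact gradients, $E_{ij}$ would equal $\Delta_i-\Delta_j$. By (3) and the diameter of the ball, $\|x_i-x_j\|^2\le4\kappa(\Delta_i+\Delta_j+\varepsilon)$. Therefore

$$|E_{ij}-(\Delta_i-\Delta_j)|\le(\Delta_i+\Delta_j+2\varepsilon)/4.$$

Select an $i$ that minimizes $\max_jE_{ij}$. This maximum is at most $7\varepsilon/4$ for an $\varepsilon$-optimal checkpoint. For every $i$ it is at least $3\Delta_i/4-7\varepsilon/4$. So the selected point has $\Delta_i\le14\varepsilon/3$. $\square$

Theorem 2.10 also covers polynomial warm-up. For fixed $q\ge0$, let

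$$\eta_k=\frac1L\min\Big\{\theta\Big(1+\frac{\theta k}{2q+2}\Big)^q,\ \frac14\Big\},\tag{16}$$

with $\theta$ as large as Assumption 2.3 permits. The case $q=0$ is a constant step size. Again $\eta_{k+1}\le(1+\theta)\eta_k$, and $Lt_N\ge c_q\min\{(\theta N)^{q+1},N\}$ for a constant $c_q>0$. So it suffices to take

$$N=\tilde O\Big(L\kappa+(1+\sigma^2\kappa/\varepsilon)(L\kappa)^{1/(q+1)}\Big).\tag{17}$$

We next show that the extra factor in (17) cannot be removed.

## 3 Necessity of warm-up

Let $R=1$; other radii follow by scaling. Assume $48\varepsilon\le\sigma\le L/10$, and consider the instance

$$A=\mathbf{diag}(-L,\,-L+15\varepsilon),\qquad b=-\varepsilon(1,1),\qquad\xi_k(x)=-\frac\sigma4s_k\psi(x)(1,0).\tag{18}$$

The $s_k$ are independent uniform signs, and $\psi(x)=\min\{1,\max\{0,2-4\|x\|\}\}$. This noise satisfies Assumption 2.1. We write $x(1)$ and $x(2)$ for the coordinates of $x$, and put $m_0=\lfloor(\sigma/(48\varepsilon))^2\rfloor$.

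**Theorem 3.1.** *Run (4) on (18) with any deterministic sequence $\eta_k\ge0$, from any start with $\|x_0\|\le\varepsilon/(20L)$. If some iterate $x_0,\dots,x_N$ is $\varepsilon$-optimal with probability greater than $29/32$, then*

$$\sum_{k<m_0}\eta_k<\frac1L\qquad\text{and}\qquad\sum_{k<N}\eta_k>\frac1{90\varepsilon}.\tag{19}$$

*Proof.* The point $(1,0)$ is not optimal, so $f^\star<-L/2-\varepsilon$. We claim that $f(x)\ge-L/2$ whenever $\|x\|<1/2$ or $x(1)\le2|x(2)|$. This is clear if $\|x\|<1/2$ or $x(1)+x(2)\le0$. In the remaining case $x(2)^2\ge\|x\|^2/5$, so

$$f(x)\ge-(L/2-3\varepsilon/2)\|x\|^2-\sqrt2\varepsilon\|x\|\ge-L/2.$$

None of these points is therefore $\varepsilon$-optimal.

Let $T_0$ and $T$ be the first times that $\|x_k\|\ge1/4$ and $\|x_k\|\ge1/2$. We may assume $T<\infty$. From time $T$ on, the noise vanishes and the norm stays at least $1/2$.

The recursion (5) holds for arbitrary steps, here with $h_k=\eta_k/(1+\eta_kL)<1/L$. Put

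$$I_k=\sum_{j<k}h_jS_j,\qquad M_k=\frac\sigma4\sum_{j<k}h_jS_j\psi(x_j)s_j.$$

Then

$$X_k(1)=x_0(1)+\varepsilon I_k+M_k,\qquad|X_k(2)|\le\|x_0\|+\varepsilon I_k.\tag{20}$$

Let $P_k=\prod_{j<k}(1+\eta_jL)$. For $j<T$ no projection has occurred, so

$$h_jS_j=w_j:=\big(P_j^{-1}-P_{j+1}^{-1}\big)/L.$$

In particular $I_T\le1/L$. Define $M=(\sigma/4)\sum_{j\ge0}w_js_j$. Both $M_{T_0}$ and $M_T$ are within $E:=\sigma/(4LP_{T_0})$ of $M$. Moreover,

$$\frac1{4P_{T_0}}\le\|X_{T_0}\|\le\frac{2\varepsilon}L+|M_{T_0}|.$$

Since $|M_{T_0}|\le\sigma/(4L)$, this gives $P_{T_0}\ge5$, and so $I_T\ge4/(5L)$. Since $|M_{T_0}|\le|M|+E$ and $\sigma\le L/10$, it also gives $E\le(2\varepsilon/L+|M|)/9$. Consequently

$$M_T\le\frac89M+\frac{2\varepsilon}{9L}\qquad\text{whenever }M\le0.\tag{21}$$

*Suppose the first inequality in (19) fails.* Then $P_{m_0}\ge2$, so $\sum_{j<m_0}w_j\ge1/(2L)$. By Cauchy–Schwarz,

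$$(\mathbf EM^2)^{1/2}\ge\frac\sigma{8L\sqrt{m_0}}\ge\frac{6\varepsilon}L.$$

The variable $M$ is symmetric and $\mathbf EM^4\le3(\mathbf EM^2)^2$. The Paley–Zygmund inequality gives $\mathbf P(M\le-3\varepsilon/L)\ge3/32$. On this event, (20) and (21) put $x_T$ in the cone $|x(2)|\le-x(1)$.

The iterates never leave this cone. Indeed, a point $x$ in it with $\|x\|\ge1/2$ has $15\varepsilon|x(1)|\ge2\varepsilon$. The next iterate is a positive multiple of $\big(x(1)+h\varepsilon,\ (1-15\varepsilon h)x(2)+h\varepsilon\big)$, and

$$|(1-15\varepsilon h)x(2)+h\varepsilon|\le(1-15\varepsilon h)|x(1)|+h\varepsilon\le-(x(1)+h\varepsilon).$$

So with probability at least $3/32$, no iterate is ever $\varepsilon$-optimal.

*Suppose the second inequality in (19) fails.* Then $\prod_{j<N}(1-15\varepsilon h_j)\ge5/6$, so $X_k(2)\ge\frac56\varepsilon I_k-\|x_0\|$ for $k\le N$. With probability at least $1/2$ we have $M\le0$. In that case, for $T\le k\le N$,

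$$X_k(1)-2X_k(2)\le3\|x_0\|+\frac{2\varepsilon}{9L}-\frac23\varepsilon I_k\le\frac\varepsilon L\Big(\frac3{20}+\frac29-\frac8{15}\Big)<0.$$

So no iterate up to $N$ is $\varepsilon$-optimal. $\square$

In words, the first $m_0$ steps must be very short, and the whole run must nevertheless cover a long time. This rules out every polynomially growing schedule.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that $\eta_k/(k+1)^q$ is nonincreasing for some $q\ge0$. Then success with probability greater than $29/32$ requires*

$$N\ge m_0\left(\frac L{90(q+1)\varepsilon}\right)^{1/(q+1)}.$$

*In particular, nonincreasing step sizes require $N=\Omega(L\sigma^2/\varepsilon^3)$.*

*Proof.* By (19), $N>m_0$. The monotonicity assumption gives

$$\frac L{90\varepsilon}<\frac{\sum_{k<N}\eta_k}{\sum_{k<m_0}\eta_k}\le\frac{\sum_{j=1}^Nj^q}{\sum_{j=1}^{m_0}j^q}\le(q+1)\Big(\frac N{m_0}\Big)^{q+1}.\qquad\square$$

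The start in Assumption 2.2 is admissible in Theorem 3.1 once $N\ge20$, and the schedules (16) are admissible in Corollary 3.2. For $L=1$ and $\sigma=1/10$, the lower bounds therefore match (17) and Corollary 2.11 on the instance (18), up to logarithmic factors.

| Step size schedule | Steps needed and sufficient |
|---|---|
| nonincreasing | $\varepsilon^{-3}$ |
| linear warm-up | $\varepsilon^{-5/2}$ |
| warm-up of degree $q$ | $\varepsilon^{-2-1/(q+1)}$ |
| geometric warm-up | $\varepsilon^{-2}$ |

Two questions remain open. Theorem 2.10 does not control the last iterate, and we do not know whether a decay phase after the warm-up would make validation unnecessary. Theorem 3.1 concerns a single run, so it does not decide whether independent restarts with nonincreasing steps can match geometric warm-up.
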